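# Holding Fewer Copies to Query Less: Tight Limits on the Quadratic Speedup for Nonlinear Properties of Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating $\mathrm{Tr}(\rho^kO)$ takes order $k$ copies of $\rho$, but only about $\sqrt k$ queries to a unitary that prepares a purification of $\rho$ and to its inverse. We determine how far this speedup extends. The governing parameter is the *width* $w$ of a $k$-copy observable, the number of copies that a circuit for it holds at one time. Every $k$-copy observable of norm at most one and width $w$ can be estimated to error $\epsilon$ with $\mathcal O(w+\sqrt k/\epsilon)$ queries. For all $w\le k$ and $\epsilon\le1/6$, some observable requires that many. We then show that width accounts for every speedup on decision problems. For algorithms that must work for every purification, the bounded-error query complexity of a promise problem is $\Theta(\min(w+\sqrt k))$, and its sample complexity is $\Theta(\min k)$. Both minima range over the observables on copies of the purification that decide the problem. Sample-to-query lifting thus becomes an equivalence once width is recorded. The purifying register is essential: for observables on copies of $\rho$ alone, the first minimum can be almost quadratically larger than the query complexity.

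---

A polynomial of degree $k$ in a quantum state $\rho$ is the expectation value of an observable on $k$ copies. The basic example is $\mathrm{Tr}(\rho^kO)$ with $\|O\|\le1$. The generalized swap test [2] estimates it to error $\epsilon$ from $\mathcal O(k/\epsilon^2)$ copies, which is optimal in the worst case [3]. Zhang, Wu, Zhou and Yuan [1] showed that $\mathcal O(\sqrt{k\log(1/\epsilon)}/\epsilon)$ queries suffice when a unitary preparing a purification of $\rho$ is available. Wang [4] obtained this concurrently for $O=I$, together with a lower bound $\Omega(\sqrt k/\epsilon)$. Both algorithms approximate $x^k$ by Chebyshev polynomials, so they say little about other observables on $k$ copies.

For a general decision problem, sample-to-query lifting [5–7] places the query complexity $\mathsf Q$ between order $\sqrt{\mathsf S}$ and $\mathsf S$, where $\mathsf S$ is the sample complexity. It does not say where in this range a given problem lies. Ref. [1] leaves the boundary between the two access models as an open direction. We ask: *which problems solved with $k$ copies can be solved with $\sqrt k$ queries, and what prevents it for the others?*

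We answer this with one additional parameter. A circuit for a $k$-copy observable borrows copies, acts on them and gives them back. Its width $w$ is the largest number on loan at once. We prove that estimation costs $\Theta(w+\sqrt k/\epsilon)$ queries in the worst case over such circuits. At constant error, the square root therefore holds for all circuits of width $\mathcal O(\sqrt k)$ and fails for some circuit at every larger order of width. Our main result is a converse for each individual problem: every query algorithm for a decision problem comes, up to constant factors, from a narrow observable on copies of the purification.

**Main results—** Let $\rho$ be a state on a system register $A$. Let $U_\rho|0\rangle=|\Psi\rangle_{EA}$ be a purification of $\rho$. A query is one use of $U_\rho$ or $U_\rho^\dagger$, possibly controlled. An algorithm knows the register sizes and must succeed with probability at least $2/3$ for every such $U_\rho$. Other gates are not counted.

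**Definition 1 (Replica circuits and width).** A *$k$-copy replica circuit* is a sequence of known unitary gates $V_1,\dots,V_m$. Each gate acts on a finite memory register $M$ and on a specified subset of $k$ copies of $EA$. A copy is *live* from the first gate that involves it to the last. The *width* is the largest number of copies live at one gate. The circuit defines an observable and its value,
$$
W=\langle0|_MV_m\cdots V_1|0\rangle_M,\qquad F(\Psi)=\langle\Psi|^{\otimes k}W|\Psi\rangle^{\otimes k}.
$$
The circuit is *system-only* if no gate acts on the registers $E$. In that case $F=\mathrm{Tr}(W\rho^{\otimes k})$.

We do not require $W$ to be Hermitian. Every $W$ has norm at most one, and by unitary dilation every operator of norm at most one on $k$ copies has a circuit of width at most $k$. The memory is unlimited. Width is therefore different from the space or replica bounds studied, for example, in Ref. [11].

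**Definition 2 (Problems and tests).** A *promise problem* consists of two disjoint nonempty sets of states on $A$, called YES and NO. Its sample complexity $\mathsf S$, assumed finite, is the least number of copies of $\rho$ that decide it with success probability $2/3$. Its query complexity $\mathsf Q$ is the least number of queries that suffices for every size of $E$.

A *$(k,w)$-test* gives, for every size of $E$, a $k$-copy replica circuit of width at most $w$. It must satisfy $\mathrm{Re}\,F\ge1/4$ on all purifications of YES states and $\mathrm{Re}\,F\le-1/4$ on all purifications of NO states.

Our first result shows that the speedup of Ref. [1] does not extend to all observables on $k$ copies.

**Theorem 1 (Lower bound).**

(a) *For every $k\ge1$ there is a promise problem on $\mathcal O(\log 2k)$ qubits with $\mathsf Q=\mathsf S=k$. On a suitable distribution of its oracles, $k-1$ queries give no advantage over guessing.*

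(b) *For all $1\le w\le k$ and $0<\epsilon\le1/6$, there is a system-only $k$-copy circuit of width at most $w$ whose value requires at least $\max\{w,\sqrt k/(36\epsilon)\}$ queries to estimate to error $\epsilon$.*

In part (a), a sample is one share of a Shamir secret [12]. The proof adapts the lower bound for quantum interpolation [13,14]. Random phases in the purification raise its threshold from half the number of required shares to all of them. The bound in part (b) is attained.

**Theorem 2 (Upper bound).** *For $0<\epsilon\le1$, the value of any $k$-copy replica circuit of width $w$ can be estimated to additive error $\epsilon$ with $\mathcal O(w+\sqrt k/\epsilon)$ queries. The implied constant is absolute.*

These two theorems concern the worst case over circuits. A particular wide circuit might still have a value that is easy to estimate. For decision problems, the next theorem shows that this happens only when some narrow circuit decides the same problem.

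**Theorem 3 (Main result).** *For every promise problem,*
$$
\mathsf S=\Theta(\min k),\qquad \mathsf Q=\Theta\big(\min\,(w+\sqrt k)\big),
$$
*where both minima range over its $(k,w)$-tests and the constants are absolute. Specifically, the problem has a $(961\mathsf Q^2,\mathsf Q+1)$-test.*

Lifting [5–7] replaces $T$ queries by $\mathcal O(T^2)$ copies. Theorem 3 shows that the simulation can be arranged to hold only $T+1$ copies at a time and to give all of them back. With this extra information, the simulation can be reversed at constant cost.

The construction has three ingredients. A bank of copies simulates an oracle with a random phase, an idea found in Refs. [15,6]. The Zeno effect replaces reflections by projections [16,9]. Each projection is then realized by a swap with a fresh copy, as in Ref. [17].

The tests in Theorem 3 may act on the purifying registers. This makes no difference to the sample complexity, but it can make an almost quadratic difference to $w+\sqrt k$.

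**Theorem 4 (The purifying register is needed).** *There are promise problems with arbitrarily large $\mathsf S$, on diagonal states of $\mathcal O(\log\mathsf S)$ qubits, for which*
$$
\mathsf Q=\mathcal O\big(\sqrt{\mathsf S\log \mathsf S}\big),
$$
*while every system-only $(k,w)$-test has $w+\sqrt k=\Omega(\mathsf S)$.*

This gap is the largest possible up to a logarithmic factor, because a system-only $(\mathsf S,\mathsf S)$-test always exists and $\mathsf S=\mathcal O(\mathsf Q^2)$. Theorems 1, 3 and 4 are proved in the End Matter. We now prove Theorem 2.

**Quantum algorithm—** Write $P=|\Psi\rangle\langle\Psi|$, $P^\perp=I-P$ and $R=2P-I$. A controlled $R$ costs two queries.

We use the fact that many reflections are cheap when most of them act on the range of $P$. This principle is not new. It underlies Lin and Lin's theorem on bomb query complexity [9], and Ref. [8] gives high-precision fast-forwarding of ordered products of projectors and of positive contractions. The form below follows from the transducer method of Belovs, Jeffery and Yolcu [10]. We prove it in the Supplementary Information.

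**Lemma 1 (Weighted reflections).** *Let $\mathcal C=C_KR_KC_{K-1}\cdots R_1C_0$. Here the $C_t$ are known unitaries, and $R_t=I-\Pi_t+\Pi_tR$ applies $R$ to a fixed register, conditioned on a known projector $\Pi_t$ on the other registers. For a unit input $\xi$, let $\psi_t$ be the state just before $R_t$.*

*Fix $a,b,\eta>0$. There is a circuit, independent of $\Psi$ and $\xi$, that uses controlled $R$ at most $\lceil8\sqrt{ab}/\eta^2\rceil$ times and has the following property. If*
$$
\sum_t\|P\Pi_t\psi_t\|^2\le a,\qquad\sum_t\|P^\perp\Pi_t\psi_t\|^2\le b,
$$
*then its output is within Euclidean distance $\eta$ of $\mathcal C\xi$ tensored with a fixed ancilla state.*

We call $(a,b)$ *weights* of the circuit. The algorithm has four steps.

1. Prepare $w$ copies of $\Psi$ in $w$ slots, using $w$ queries.
2. Run the replica circuit on the slots. When a copy is finished, test its slot against $P$ coherently and reuse the slot.
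3. Apply amplitude estimation to a Hadamard test of this process.
4. Execute all of step 3 through a single application of Lemma 1.

The slots play the role of the reset registers in Ref. [18]. Their preparation is paid for only once per run, like the setup of a quantum walk [19].

*Proof of Theorem 2.* The lifetimes of the copies are intervals, and at most $w$ of them overlap. A greedy assignment therefore places the copies in $w$ slots so that copies sharing a slot have disjoint lifetimes.

Let the gates act on the slots, and insert $P$ on the slot of each copy just after its last gate. This $P$ supplies the bra $\langle\Psi|$ of that copy and the ket $|\Psi\rangle$ of the next copy in the slot. Absorbing swaps into known unitaries $C_i$, we obtain
$$
F=\langle\chi|\Gamma|\chi\rangle,\qquad \Gamma=C_kPC_{k-1}\cdots PC_0,\qquad|\chi\rangle=|\Psi\rangle^{\otimes w}|0\rangle_M .\tag{1}
$$

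*A unitary for $\Gamma$.* Add a flag register with basis $|0\rangle,\dots,|k\rangle$. Define $\mathcal U_\Gamma$ by replacing the $i$-th $P$ in $\Gamma$ with $R$ conditioned on the projector $\Pi_i$ onto $(|0\rangle-|i\rangle)/\sqrt2$. If $x$ and $y$ are the components with flags $0$ and $i$, this step acts as
$$
(x,y)\mapsto(x',y')=(Px+P^\perp y,\;P^\perp x+Py).
$$
No other step moves amplitude into or out of flag $i$. Hence $\langle0|\mathcal U_\Gamma|0\rangle=\Gamma$.

For any unit input, $\|y\|$ and $\|y'\|$ are the norms of the flag-$i$ components of the input and the output. Moreover,
$$
\|P^\perp\Pi_i\psi_i\|^2=\tfrac12\|P^\perp(x-y)\|^2\le\|P^\perp x\|^2+\|P^\perp y\|^2\le\|y'\|^2+\|y\|^2 .
$$
Summing over $i$ shows that $\mathcal U_\Gamma$ has weights $(k,2)$ on every input. The same holds for its inverse, which has the same form, and for their controlled versions.

*The reflection about the initial state.* Apply this construction to $\Gamma_0=P^{\otimes w}$ with a separate flag register. Since $\Gamma_0$ is a projector, $\mathcal U_{\Gamma_0}$ fixes $\Gamma_0\xi\otimes|0\rangle$ for every $\xi$. It follows that
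$$
\mathcal U_{\Gamma_0}^\dagger|0\rangle\langle0|_{\rm flag}\,\mathcal U_{\Gamma_0}(\xi\otimes|0\rangle)=\Gamma_0\xi\otimes|0\rangle .
$$
Now conjugate by $\mathcal U_{\Gamma_0}$ the known reflection about the all-zero state of the memory, the Hadamard-test qubit and both flags. The result reflects exactly about the initial state and returns the new flag to zero. It has weights $(2k,4)$, because $w\le k$.

*Estimation.* By Eq. (1), the Hadamard test of $\mathcal U_\Gamma$ accepts with probability $(1+\mathrm{Re}\,F)/2$. Amplitude estimation [20] finds this probability to error $\epsilon/4$, with success probability at least $8/\pi^2$. It uses one copy of the initial state and $\mathcal O(1/\epsilon)$ controlled calls to the unitaries above.

The whole circuit therefore has weights $a=\mathcal O(k/\epsilon)$ and $b=\mathcal O(1/\epsilon)$. Lemma 1 with $\eta=1/100$ runs it with $\mathcal O(\sqrt k/\epsilon)$ queries and success probability above $3/4$. Replacing $\mathcal U_\Gamma$ by $-i\,\mathcal U_\Gamma$ gives $\mathrm{Im}\,F$. Medians of a constant number of runs complete the proof. ∎

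**Applications—** Theorem 3 gives a criterion for quadratic speedups. A family of promise problems has $\mathsf Q=\Theta(\sqrt{\mathsf S})$ if and only if it has tests with $\mathcal O(\mathsf S)$ copies and width $\mathcal O(\sqrt{\mathsf S})$. The theorem also makes lifting a complete method for lower bounds. Up to constants, proving $\mathsf Q=\Omega(T)$ is the same as ruling out tests with $T^2$ copies and width $T$.

Theorem 2 reduces upper bounds to a scheduling question. Taking $w=k$, every observable of norm at most one on $k$ copies can be estimated with $\mathcal O(k+\sqrt k/\epsilon)$ queries. Once $\epsilon\le1/\sqrt k$, this is the square root of the $\mathcal O(k/\epsilon^2)$ cost of repeated Hadamard tests, whatever the observable.

For contractions $O_1,\dots,O_k$, the quantity $\mathrm{Tr}(\rho O_1\rho O_2\cdots\rho O_k)$ has a circuit of width two. It therefore costs $\mathcal O(\sqrt k/\epsilon)$ queries. This includes the moments used to approximate the quantum Fisher information [21]. The dependence on $k$ in this example also follows from the fast-forwarding of positive contractions in Ref. [8]. In passing, the example shows that the factor $\sqrt{\log(1/\epsilon)}$ in the lower bound stated in Ref. [1] cannot hold uniformly in $\epsilon$.

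Finally, place the copies on a $\sqrt k\times\sqrt k$ grid, and let $W$ be a depth-$D$ circuit of arbitrary gates between neighbouring copies. Its width is at most $(D+1)\sqrt k$. Its expectation value, including the phase, can thus be estimated with $\mathcal O((D+1/\epsilon)\sqrt k)$ queries. Both width calculations are in the Supplementary Information.

**Conclusion—** Purified access takes the square root of the number of copies that pass through a circuit, but it pays linearly for the copies held together. This rule is tight in the worst case for estimation. For decision problems it determines the query complexity up to a constant, provided that the circuits may act on the purification.

Two questions remain. Our converse uses an algorithm whose purifying register has one extra qubit, which is why Definition 2 ranges over all sizes of $E$. We have not proved the equivalence for each size separately. We have also counted only queries, and it would be useful to know when the same savings hold for gates.

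## End Matter

### Proof of Theorem 1

Let $q$ be a power of two. For a polynomial $f$ over $\mathbb F_q$, define
$$
\sigma_f=\frac1{q-1}\sum_{x\ne0}|x,f(x)\rangle\langle x,f(x)| .\tag{2}
$$
We use the following standard fact. If $f$ is uniformly random of degree less than $r$, its values at any $r$ distinct points are independent and uniform.

*Part (a).* Take the smallest $q>k^2$. The promise is that $\deg f<k$ and $f(0)\in\{0,1\}$, and the task is to find $f(0)$.

With probability at least $1/2$, $k$ samples have distinct first coordinates and determine $f$ by interpolation. Guessing in the remaining cases gives success probability at least $3/4$. Thus $\mathsf Q\le\mathsf S\le k$.

For the lower bound, let $V$ be a fixed unitary with
$$
V|0\rangle=(q-1)^{-1/2}\sum_{x\ne0}|x\rangle_E|x,0\rangle_A .
$$
Choose independent uniform phases $\phi_x$. Let $O_{f,\phi}$ act as the identity when $E$ holds $0$, and otherwise as
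$$
O_{f,\phi}|x\rangle_E|x',y\rangle_A=e^{i\phi_x}|x\rangle_E|x',y+f(x)\rangle_A .
$$
Then $U=O_{f,\phi}V$ prepares a purification of $\sigma_f$.

Consider a matrix entry of $O_{f,\phi}$, of its inverse, or of their controlled versions. It is either a constant or $e^{\pm i\phi_x}$ times a function of $f(x)$, for a single $x\ne0$. The acceptance probability of a $T$-query algorithm is a linear combination of products of $2T$ such entries.

Averaging over the phases removes every product in which some $x$ occurs exactly once. Each remaining product depends on the values of $f$ at no more than $T$ nonzero points. Choose $f$ uniformly subject to $f(0)=s$. If $T\le k-1$, these values are uniform for both $s=0$ and $s=1$. The average acceptance probability is therefore independent of $s$, which proves (a).

*Part (b).* Use the problem in (a) with $w$ in place of $k$. Define a diagonal operator $W$ on $w$ samples as follows. Its entry is $(-1)^s$ if the first coordinates are distinct and the interpolating polynomial takes the value $s\in\{0,1\}$ at zero. Otherwise its entry is zero.

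Then $(-1)^{f(0)}\mathrm{Tr}(W\sigma_f^{\otimes w})\ge1/2$, so estimating the value to error $\epsilon$ requires $w$ queries. Identity gates on $k-w$ further copies, taken one at a time, give a $k$-copy circuit of width at most $w$.

For the other term, we use a standard two-point argument, as in Ref. [4]. Take $W=|0\rangle\langle0|^{\otimes k}$, which has width one. Prepare $\cos\theta|00\rangle+\sin\theta|11\rangle$, for $0<\theta<\pi/2$, by a rotation followed by a CNOT. Then $F=\cos^{2k}\theta$ and $\|U_\theta-U_{\theta'}\|\le|\theta-\theta'|$.

We have $\tan^2\theta=F^{-1/k}-1\ge\ln(1/F)/k$. Hence, whenever $F\in[1/4,3/4]$,
$$
\left|\frac{dF}{d\theta}\right|=2kF\tan\theta\ge2F\sqrt{k\ln(1/F)}\ge\frac{\sqrt k}4 .
$$
The two angles with $F=1/2\pm3\epsilon/2$ therefore differ by at most $12\epsilon/\sqrt k$. An estimator distinguishes them with acceptance probabilities that differ by at least $1/3$. By the hybrid argument [22], its query count $T$ satisfies $12T\epsilon/\sqrt k\ge1/3$.

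Choosing the harder of the two circuits proves (b). ∎

### Proof of Theorem 3

*Sample complexity.* Let $0\le B\le I$ be the accepting measurement operator of an algorithm on $\mathsf S$ copies. Then $W=2B-I$ gives a system-only $(\mathsf S,\mathsf S)$-test.

For the converse, take $E$ as large as $A$. The random purification channel [6, Lemma 2.11] maps $\rho^{\otimes n}$, for any $n$, to a mixture of states $|\Psi\rangle\langle\Psi|^{\otimes n}$ in which every $\Psi$ purifies $\rho$. Given a $(k,w)$-test, a constant number of Hadamard tests on this output decide the problem. Hence $\mathsf S=\mathcal O(k)$.

*From tests to queries.* Theorem 2 with $\epsilon=1/5$ gives $\mathsf Q=\mathcal O(w+\sqrt k)$ for every $(k,w)$-test.

*From queries to tests.* Put $T=\mathsf Q\ge1$ and fix the size of $E$. Take a $T$-query algorithm for the purifying register $bE$, where $b$ is one extra qubit. Defer its measurements, and let $Z$ be the output observable, equal to $+1$ on acceptance and $-1$ on rejection.

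On the query register $X=bEA$, write $|\perp\rangle$ for the all-zero state and $|\Psi'\rangle=|1\rangle_b|\Psi\rangle$. These states are orthogonal. For every $|z|=1$,
$$
U_z=I-|\perp\rangle\langle\perp|-|\Psi'\rangle\langle\Psi'|+z|\Psi'\rangle\langle\perp|+\bar z|\perp\rangle\langle\Psi'|
$$
is a valid oracle for $\rho$, and it is its own inverse. We may treat every query as a controlled $U_z$. The final state has the form $\sum_{l=-T}^Tz^l|\alpha_l\rangle$, where the vectors $\alpha_l$ do not depend on $z$.

**Step 1: replace queries by a bank and reflections.** The bank consists of $2T$ registers like $X$ and a counter modulo $2T+1$. Its states
$$
|B_j\rangle=|j\rangle|\Psi'\rangle^{\otimes j}|\perp\rangle^{\otimes(2T-j)},\qquad0\le j\le2T,
$$
are orthonormal. Start in $|B_T\rangle$, which takes $T$ copies of $\Psi$.

Let $G$ be the known unitary that swaps $X$ with bank register $j$, where $j$ is the counter value, and then lowers the counter. No swap occurs if $j=0$. For $j\ge1$,
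$$
G|\perp\rangle|B_j\rangle=|\Psi'\rangle|B_{j-1}\rangle .
$$
Using two qubits $u,v$ initialized to zero, simulate a query as follows.

1. Flip $u$ if $X$ is in $|\perp\rangle$, and flip $v$ if $X$ is in $|\Psi'\rangle$.
2. If the control of the query is on, apply $G$ when $uv=10$ and $G^\dagger$ when $uv=01$, and then exchange $u$ and $v$.
3. Repeat the first operation. This returns $uv$ to $00$.

Flipping $v$ takes one controlled $R$ and a known phase gate, with control projector $|1\rangle\langle1|_b\otimes|-\rangle\langle-|_v$. Before every query the counter lies between $1$ and $2T-1$. The procedure therefore acts exactly as the controlled $U_z$, with $z$ and $\bar z$ replaced by $B_j\mapsto B_{j-1}$ and $B_j\mapsto B_{j+1}$.

Call the full simulation $\mathcal B$. It uses $2T$ controlled reflections and maps $|\Psi\rangle^{\otimes T}|0\rangle$ to $\sum_l|\alpha_l\rangle|B_{T-l}\rangle$. Consequently,
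$$
\mu:=\langle\Psi|^{\otimes T}\langle0|\,\mathcal B^\dagger Z\mathcal B\,|\Psi\rangle^{\otimes T}|0\rangle=\sum_l\langle\alpha_l|Z|\alpha_l\rangle .
$$
The right side is the expectation of $Z$ in the original algorithm, averaged over uniform $z$. Thus $\mu\ge1/3$ on YES states and $\mu\le-1/3$ on NO states.

**Step 2: replace reflections by projections.** The circuit $\mathcal B^\dagger Z\mathcal B$ contains $4T$ controlled reflections. Each equals $2\widetilde P-I$, where $\widetilde P=I-\Pi+\Pi P$ and $\Pi$ is its control projector.

For each reflection take a fresh memory qubit $c$. Let $Y$ be the real rotation of $c$ through the angle $\pi/L$, and put
$$
D=|0\rangle\langle0|_c\otimes I+|1\rangle\langle1|_c\otimes\widetilde P .
$$
On the range of $\widetilde P$ we have $(DY)^L=Y^L=-I$. On its kernel, $D$ projects $c$ onto $|0\rangle$ after every rotation. Hence
$$
-\langle0|_c(DY)^L|0\rangle_c=\widetilde P-\cos^L(\pi/L)\,(I-\widetilde P).
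$$
This operator is a contraction. Its distance from $2\widetilde P-I$ is $1-\cos^L(\pi/L)\le\pi^2/(2L)$. With $L=240T$, replacing all $4T$ reflections changes $\mu$ by at most $\pi^2/120<1/12$.

**Step 3: replace each projection by one copy.** Swap the $EA$ part of $X$ with a new copy, conditioned on $\Pi$ and on $c=1$. Since
$$
\langle\Psi|_{\rm new}\,\mathrm{SWAP}\,|\Psi\rangle_{\rm new}=P,
$$
contracting the new copy with $\Psi$ gives exactly $D$. That copy takes part in a single gate.

We have obtained a replica circuit whose value is within $1/12$ of $\mu$. It uses $T+4TL\le961T^2$ copies. At any gate, at most the $T$ initial copies and one further copy are live. After padding with unused copies, this is a $(961T^2,T+1)$-test, and it has $w+\sqrt k\le33T$. ∎

### Proof of Theorem 4

Let $t$ be a positive multiple of four, and set $p=2^{-t/4}$ and $q=2^{4t}$. With $\sigma_f$ as in Eq. (2), consider the $8t$-qubit states
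$$
\rho_f=(1-p)|0,0\rangle\langle0,0|+p\,\sigma_f,\qquad\deg f<t+2,\quad f(0)\in\{0,1\}.
$$
The task is again to find $f(0)$. Call a sample *marked* if its first coordinate is nonzero.

With high probability, $t+2$ marked samples determine $f$. This gives $\mathsf S=\mathcal O(t/p)$. Amplitude amplification [20] produces a marked sample with $\mathcal O(1/\sqrt p)$ expected queries, so $\mathsf Q=\mathcal O(t/\sqrt p)$.

We prove that every system-only $(k,w)$-test satisfies
$$
w>\frac{t}{2ep}\qquad\text{or}\qquad k\ge2^{t-3}.\tag{3}
$$
Either alternative gives $w+\sqrt k=\Omega(t/p)$. Applying this to the system-only $(\mathsf S,\mathsf S)$-test shows that $\mathsf S=\Theta(t/p)$. Since then $t=\Theta(\log\mathsf S)$, the theorem follows from Eq. (3).

Assume $w\le t/(2ep)$. The state $\rho_f$ is diagonal, so the value of the test is the average of $\langle a_1\cdots a_k|W|a_1\cdots a_k\rangle$ over independent samples $a_i$. We condition on the set $J$ of marked copies. Its distribution does not depend on $f$.

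**Step 1: few marked copies are live together.** Call $J$ *sparse* if at most $t$ marked copies are live at each gate. Any set of simultaneously live copies is live at the first gate of its latest member. A union bound over these at most $k$ gates gives
$$
\Pr[J\text{ is not sparse}]\le k\binom w{t+1}p^{t+1}\le k\left(\frac{ewp}{t+1}\right)^{t+1}\le k2^{-t}.\tag{4}
$$

**Step 2: a sparse set reveals almost nothing.** Fix a sparse $J$ and $s\in\{0,1\}$. Choose $f$ uniformly subject to $f(0)=s$.

Let $F_J(f)$ be the conditional value of the test. In it the marked labels are $(x_i,f(x_i))$, with independent uniform $x_i\ne0$. Let $F_J^*$ be the value when these labels are replaced by $(x_i,y_i)$, with independent uniform $y_i$. Note that $F_J^*$ does not depend on $s$.

Evaluate both quantities in the order of the gates, starting from $|0\rangle_M$. Just before the first gate of copy $i$, append $|a_i\rangle$. Just after its last gate, *retire* it: apply $\langle a_i|$ and, if the copy is marked, average over its label.

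At each stage the two evaluations give vectors $v_f(\alpha)$ and $v_*(\alpha)$ on the memory and the live copies. Here $\alpha$ lists the labels of the live marked copies. Both vectors have norm at most one, and the function $v_*$ does not depend on $f$. Define
$$
\Delta^2=\mathbb E\,\|v_f(\alpha)-v_*(\alpha)\|^2,
$$
where the expectation is over $f$ and over labels $\alpha$ of the form $(x_j,f(x_j))$.

Initially $\Delta=0$. Appending a copy, applying a gate or retiring an unmarked copy does not increase it.

Suppose a marked copy is retired. Let $\alpha'$ list the other live marked labels, of which there are at most $t-1$. Put
$$
g(x,y)=\langle x,y|\,v_*(\alpha',(x,y)),\qquad h(x,y)=g(x,y)-\mathbb E_{y'}g(x,y'),
$$
where the bra acts on the retiring copy. Then $\|h\|\le2$ and $\mathbb E_yh(x,y)=0$. The new difference of the two vectors is
$$
\mathbb E_x\langle x,f(x)|\,(v_f-v_*)(\alpha',(x,f(x)))\;+\;\mathbb E_x\,h(x,f(x)).
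$$
By Jensen's inequality, the first term has root mean square norm at most $\Delta$. The mean square norm of the second is
$$
\mathbb E_{f,\alpha'}\,\mathbb E_{x,x'}\big\langle h(x,f(x)),\,h(x',f(x'))\big\rangle .\tag{5}
$$

Condition on $\alpha'$, $x$ and $x'$. Suppose $x$ and $x'$ differ from each other and from the positions in $\alpha'$. These positions, together with $0$, $x$ and $x'$, make at most $t+2$ points. Hence $f(x)$ and $f(x')$ are conditionally independent and uniform, and the contribution to Eq. (5) vanishes.

The remaining event has probability at most $2t/(q-1)$. Eq. (5) is therefore at most $8t/(q-1)\le4^{-t}$, and each retirement increases $\Delta$ by at most $2^{-t}$. Applying $\langle0|_M$ at the end gives
$$
\big|\mathbb E_fF_J(f)-F_J^*\big|\le k2^{-t}.\tag{6}
$$

**Step 3: compare the two secrets.** Every conditional value has modulus at most one. By Eqs. (4) and (6), the average values of the test for $s=0$ and $s=1$ differ by at most $4k2^{-t}$. A test requires a difference of at least $1/2$. Hence $k\ge2^{t-3}$, which proves Eq. (3). ∎

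## Supplementary Information

### A. Proof of Lemma 1

Set
$$
\lambda=\sqrt{b/a},\qquad r=\frac{1-\lambda}{1+\lambda},\qquad s=\sqrt{1-r^2}.
$$
Let $\mathcal H$ be the space on which $\mathcal C$ acts. Take the direct sum of one *public* copy and $K$ *private* copies of $\mathcal H$, indexed by an ancilla register.

Define a unitary $\mathcal S$ on this sum. First apply $C_0$ to the public component. Then, for $t=1,\dots,K$, mix the $\Pi_t$-part $x$ of the public component with the $\Pi_t$-part $v$ of private component $t$ by
$$
(x,v)\mapsto(rx+sv,\;sx-rv),
$$
and apply $C_t$ to the public component. Finally apply $R$ to all private components. Only this last operation depends on $\Psi$, and it is one controlled $R$.

Put $x_t=\Pi_t\psi_t$ and $v_t=s(R+r)^{-1}x_t$. The inverse exists because $|r|<1$. Using $R^2=I$, we find
$$
rx_t+sv_t=Rx_t,\qquad sx_t-rv_t=Rv_t .
$$
Start with $\xi$ in the public component and $v=\bigoplus_tv_t$ in the private components. By induction on $t$, the public component follows the circuit $\mathcal C$, and the final $R$ restores every $v_t$. Thus
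$$
\mathcal S(\xi\oplus v)=\mathcal C\xi\oplus v .
$$
Since $s^2/(1+r)^2=\lambda$ and $s^2/(1-r)^2=1/\lambda$,
$$
\|v\|^2=\sum_t\left(\lambda\|Px_t\|^2+\lambda^{-1}\|P^\perp x_t\|^2\right)\le2\sqrt{ab}.
$$

Now take $N$ public components, each holding $\xi/\sqrt N$. This amounts to preparing the ancilla in a uniform superposition. Apply $\mathcal S$ to each public component in turn, always with the same private components.

If the private components started in $v/\sqrt N$, they would end there, and every public component would end in $\mathcal C\xi/\sqrt N$. They actually start at zero. By unitarity, the output then differs from the desired state by at most $2\|v\|/\sqrt N$. This is at most $\eta$ for $N=\lceil8\sqrt{ab}/\eta^2\rceil$. ∎

### B. Widths of the examples

*Interleaved products.* Let $S_j$ swap the system registers of copies $1$ and $j$. Contracting copy $j$ gives $\langle\Psi|_jS_j|\Psi\rangle_j=\rho$, acting on the system register of copy $1$. Letting every $O_i$ act on that register, we obtain
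$$
\langle\Psi|^{\otimes k}\,O_1S_2O_2S_3\cdots S_kO_k\,|\Psi\rangle^{\otimes k}=\mathrm{Tr}(\rho O_1\rho O_2\cdots\rho O_k).
$$
Each $O_i$ has a unitary dilation using one fresh memory qubit. Copy $1$ is live throughout, and every other copy is live for one gate. The width is at most two.

*Circuits on a grid.* Give a gate in layer $\ell\in\{1,\dots,D\}$ the key $c+\ell$, where $c$ is the leftmost column that it touches. Sort the gates by key, breaking ties by layer.

If a gate in a later layer shares a copy with this gate, its leftmost column is at least $c-1$. Its key is then no smaller, so it stays later in the order. The sorted product therefore equals the original one.

A copy in column $c$ meets only gates with keys in $[c,c+D]$. At any gate, the live copies thus lie in at most $D+1$ columns, and the width is at most $(D+1)\sqrt k$.
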